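\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,tabularx}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Lip}{\operatorname{Lip}}

\title{Sharp Limits of Linear and Stable Interpolation in\\ Reproducing Kernel Banach Spaces of Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a reproducing kernel Hilbert space, the minimal-norm interpolant depends linearly and stably on the labels. In the reproducing kernel Banach spaces induced by neural networks it is a Hahn--Banach extension, and neither property is guaranteed. We determine how far these two properties can be recovered.

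For ReLU networks of any depth and width with at least two inputs, every interpolation rule that is linear in the labels exceeds the minimal norm by a factor of order $\sqrt m$ on some dataset of $m$ points. This is the largest order possible in any Banach space. It occurs on every well-separated set of planar inputs, with labels generated by a single neuron. The result extends to fixed architectures with activations such as GELU or softplus. For fixed architectures it also holds, up to a factor $\sqrt{\log m}$, at random inputs in every dimension $d\ge2$. As a consequence, Whitney's linear extension problem has a negative answer for Barron spaces and their deep analogues.

The same lower bounds hold for the Lipschitz constant of any interpolation rule, linear or not, on any open set of labels. Conversely, for a fixed architecture and polynomially separated inputs, we construct a convex training scheme whose output is a finite kernel expansion of nearly minimal norm and whose Lipschitz constant is $O(\sqrt{m\log m})$.
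\end{abstract}

\section{Introduction}

Kernel methods rest on one property of reproducing kernel Hilbert spaces (RKHSs): the interpolant of minimal norm is an orthogonal projection of the target function. It is therefore obtained from the labels by a linear formula, and a perturbation of the target changes it by no more than the norm of the perturbation. Up to a constant factor, both facts survive in many spaces that are far from Hilbertian. In $C^k(\R^d)$, and in Sobolev spaces with exponent $p>d$, interpolants of nearly minimal norm can be chosen linearly, whatever the inputs \citep{Fefferman,FIL}.

Neural networks lead to a different family of reproducing kernel Banach spaces (RKBSs). \citet{HHV} attach a \emph{special featured RKBS} to each fixed architecture, formulate training as minimal-norm interpolation (MNI) in that space, and identify the solutions with Hahn--Banach extensions. They point out that these extensions are not explicit in general, and that stability in the sense of Hadamard is a further difficulty. Their training scheme imitates the Hilbert case. It selects parameters $\theta_1,\dots,\theta_m$ from the inputs and forms the interpolant $\sum_j\beta_jk(\cdot,\theta_j)$ by solving a linear system, which is shown to be optimal when the kernel matrix and the signs of the labels satisfy certain conditions.

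This leaves two questions. Can some linear rule come close to the minimal norm for all labels? Can some rule, not necessarily linear, be stable? We show that both are governed by one number. For a set $F$ of inputs, let $\lambda_B(F)$ be the smallest factor by which a linear interpolation rule can be guaranteed to approximate the minimal norm in the space $B$. The rule may depend on $F$ in any way, so that all kernels and all label-independent choices of centers are allowed. Classical results give $1\le\lambda_B(F)\le\sqrt m$ when $F$ has $m$ points. We prove that the spaces of neural networks lie at the upper end of this range (Table~\ref{tab}).

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.4}
\begin{tabularx}{\textwidth}{p{4.4cm}XXX}
\hline
\textbf{Aspect} & \textbf{RKHS} & \textbf{$C^k$, Sobolev ($p>d$)} & \textbf{Neural type, $d\ge2$ (this paper)}\\
\hline
Loss of the best linear rule, worst $m$ inputs & $1$ & bounded & of order $\sqrt m$\\
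Least Lipschitz constant of any rule, worst $m$ inputs & $1$ & bounded & of order $\sqrt m$\\
Bounded linear extension from every compact set & yes & yes & no\\
\hline
\end{tabularx}
\caption{Linearity and stability of interpolation in three families of function spaces.}
\label{tab}
\end{table}

\medskip
\noindent\textbf{Contributions.}
\begin{enumerate}
\item We isolate a class of RKBSs \emph{of neural type}. It contains the spaces of ReLU networks of all depths and widths, with uniform constants, and the spaces of fixed architectures with the usual smooth variants of the ReLU.
\item For every such space with $d\ge2$ we prove that $\sup_{|F|=m}\lambda_B(F)$ has the exact order $\sqrt m$. In the plane this order is attained by all well-separated inputs and by random inputs (Theorem~\ref{main} and its corollaries). For $d=1$ the loss is bounded.
\item For fixed architectures and uniform random inputs in dimension $d\ge3$, we prove that $\lambda_B(F)\ge c\sqrt{m/\log m}$ with high probability (Theorem~\ref{random}).
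\item We exhibit a convergent sequence from which no space of neural type has a bounded linear extension operator (Corollary~\ref{whitney}).
\item We construct a training scheme of nearly minimal norm whose stability is optimal up to a logarithmic factor (Theorem~\ref{scheme}).
\end{enumerate}

All these statements concern the norm of the space, which is the quantity that MNI minimizes. They are not bounds on the test error. We do not know whether the logarithms in items 3 and 5 are necessary.

Section~\ref{s2} discusses earlier work. Section~\ref{s3} introduces the spaces, and Section~\ref{s4} the number $\lambda_B(F)$. Section~\ref{s5} develops the method for the lower bounds, which is applied to the plane in Section~\ref{s6} and to higher dimensions in Section~\ref{s7}. Section~\ref{s8} contains the training scheme and Section~\ref{s9} an explicit example. Sections~\ref{s10} and~\ref{s11} discuss implications and open questions.

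\section{Related Work}
\label{s2}

The Banach space of shallow ReLU networks, known as the Barron or variation space, was studied by \citet{Bach}, \citet{Savarese}, \citet{Ongie} and \citet{PN21}. In one variable, piecewise linear interpolation minimizes the associated norm \citep{Savarese}. Deep analogues of unbounded width appear in \citet{EW} and \citet{NN}, and spaces generated by a fixed architecture in \citet{WXY} and \citet{HHV}. Representer theorems in these spaces provide minimizers with finitely many terms, whose centers depend on the labels. Recent direct and inverse estimates for such minimizers are due to \citet{LSZ}.

The known separations between networks and linear methods compare approximation errors \citep{Barron,SiegelXu} or statistical risks \citep{PN23}. Closer to our question is the relaxed linear representer theorem of \citet{SZH}, recently developed for $\ell^p$ coefficient norms by \citet{WSZ}. It measures the loss in norm of one particular linear rule, kernel interpolation at the training points. \citet{KB} study the linearization of MNI through Gaussian averages. Our lower bounds apply to all linear rules at once.

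In extension theory, the positive results of \citet{Fefferman} and \citet{FIL} contrast with the theorem of \citet{Peetre} that the trace map of $W^{1,1}$ has no bounded linear right inverse. We are not aware of earlier work on the growth of $\lambda_B(F)$ for spaces of neural networks, even shallow ones.

Several of our tools are classical. The bound $\sqrt m$ is the theorem of \citet{KS}, for which we use the optimal designs of \citet{KW}. The passage from Lipschitz to linear maps goes back to \citet{Lindenstrauss}. The lower bounds follow the general pattern of trace duality for projection constants, and use ridge decompositions \citep{Candes,Ongie} and averaged Taylor polynomials \citep[Chapter~4]{BS}. The new step is to recover the derivatives of the cardinal functions of an arbitrary linear rule from derivatives taken \emph{along} the kinks of the interpolated neurons. Our training scheme combines the use of $\ell^p$ norms with $p$ near $1$ \citep{NY} with a splitting into a sparse and a dense part, as in \citet{CHL}.

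\section{From Featured RKBSs to Spaces of Neural Type}
\label{s3}

Our lower bounds use little information about a network. The space must contain single neurons, and its elements must not oscillate much along straight lines. In this section we state these conditions and verify them for the usual architectures.

Throughout, $X=[0,1]^d$ and all functions are real. The letters $c,C$ denote positive constants that may change from line to line and never depend on the number of inputs. Let $k:X\times\Theta\to\R$ be such that each $k(x,\cdot)$ is bounded. We write $B_k$ for the special featured RKBS associated in \citet{HHV} with the feature map $x\mapsto k(x,\cdot)\in\ell^\infty(\Theta)$. It is the dual of the closed span of these features, viewed as a space of functions on $X$. By the Banach--Alaoglu and bipolar theorems, its unit ball is the pointwise closure of the absolutely convex hull of the \textbf{atoms} $k(\cdot,\theta)$. An architecture $f_\theta$ and a weight $\xi>0$ give the kernel $k(x,\theta)=f_\theta(x)\xi(\theta)$. A \textbf{neuron} is a function
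\[
\rho_{\omega,b}(x):=(\omega\cdot x-b)_+,\qquad \omega\in S^{d-1},\ b\in\R .
\]

\begin{definition}
The \textbf{variation along lines} of $f:X\to\R$ is
\[
\kappa(f):=\sup\Big(|g_1|+\sum_{j=1}^{n-1}|g_{j+1}-g_j|+|g_n|\Big),\qquad g_j:=\frac{f(z_j)-f(z_{j-1})}{|z_j-z_{j-1}|},
\]
where the supremum is over all distinct points $z_0,\dots,z_n\in X$ lying in this order on a line.
\end{definition}

The functional $\kappa$ is an extended seminorm, it is lower semicontinuous under pointwise convergence, and $\Lip f\le\kappa(f)$.

\begin{lemma}
\label{slab}
Let $\kappa(f)<\infty$, $\omega\in S^{d-1}$, $\tau\perp\omega$ and $|\tau|\le1$. Then $\partial_\tau^2f$ is a measure on the interior of $X$. The image of $\nu:=|\partial_\tau^2f|$ under $x\mapsto\omega\cdot x$ has density at most $C\kappa(f)$, where $C$ depends only on $d$.
\end{lemma}

\begin{proof}
We may assume $|\tau|=1$. On each chord of $X$, the second derivative of $f$ is a measure of mass at most $\kappa(f)$. Let $I$ be an open interval. The lines parallel to $\tau$ that meet $\{x\in X:\omega\cdot x\in I\}$ form a set of $(d-1)$-dimensional measure at most $C|I|$. By Fubini's theorem, $|\langle\partial_\tau^2f,\psi\rangle|\le C\kappa(f)|I|\,\|\psi\|_\infty$ for every test function $\psi$ supported in this slab. Both assertions follow.
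\end{proof}

\begin{definition}
An RKBS $B$ on $X$ is \textbf{of neural type}, with constant $C_0\ge1$, if:
\begin{itemize}
\item[(N1)] its unit ball is closed under pointwise convergence, as in every featured RKBS;
\item[(N2)] $\rho_{\omega,b}\in B$ and $\|\rho_{\omega,b}\|\le C_0(1+|b|)$ for all $\omega$ and $b$;
\item[(N3)] $\|f\|_\infty+\kappa(f)\le C_0\|f\|$ for all $f\in B$.
\end{itemize}
It is \textbf{of finite neural type} if, in addition,
\begin{itemize}
\item[(N4)] $B=B_k$, and for $0<\varepsilon\le1$ the atoms have an $\varepsilon$-net in the uniform norm with at most $(C_0/\varepsilon)^{C_0}$ elements.
\end{itemize}
\end{definition}

By (N1) and the separation theorem in $\R^X$, a pointwise average of elements of the unit ball belongs to the unit ball. We shall also use the identity
\begin{equation}
\label{constant}
\rho_{\omega,-\sqrt d}+\rho_{-\omega,-\sqrt d}=2\sqrt d\quad\text{on }X .
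\end{equation}

Our first example uses the parameter norm of \citet[Section~8]{HHV}, and for $L=2$ also their weight.

\begin{proposition}
\label{relu}
Let $f_\theta$ be a fully connected ReLU network with $L\ge2$ layers of arbitrary widths, the last one affine and scalar. Let $\|\theta\|$ be the maximum, over all units, of the sum of the absolute values of the incoming weights and the bias, and let $\xi(\theta)=1/\max\{1,\|\theta\|^{L+1}\}$. Then $B_k$ is of neural type with $C_0=\max\{3,\sqrt d\}$, and $\kappa(f)\le2\|f\|$ for all $f\in B_k$.
\end{proposition}

\begin{proof}
A chain with one unit in each layer realizes $\rho_{\omega,b}/(\sqrt d+|b|)$ with $\|\theta\|\le1$, which gives (N2).

We claim that $\kappa(g_+)\le\kappa(g)$ for continuous piecewise affine $g$; compare \citet{Savare}. On a chord, the supremum defining $\kappa$ is the variation of the list of slopes of $g$, padded with a zero at each end. Passing to $g_+$ replaces the slopes on each maximal interval where $g\le0$ by a single zero. An interior interval of this kind is preceded by a negative slope and followed by a positive one, so the replacement does not increase the variation. At an end of the chord, the new zero merges with the padding. This proves the claim.

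An affine function $x\mapsto a\cdot x+b$ has $\kappa=2|a|$. By induction on the layers, $\kappa(f_\theta)\le2\|\theta\|^L$ and $\|f_\theta\|_\infty\le\max\{1,\|\theta\|\}^L$. Hence the atoms satisfy $\kappa\le2$ and $\|\cdot\|_\infty\le1$. These bounds pass to the unit ball by convexity and lower semicontinuity.
\end{proof}

We call an architecture \textbf{definable} if $(x,\theta)\mapsto f_\theta(x)$ is definable in an o-minimal expansion of the real field \citep{vdD}. This holds for fixed architectures built from the ReLU, softplus, GELU, SiLU or ELU; see \citet{Kratsios}.

\begin{proposition}
\label{tame}
If the architecture is definable and the atoms are uniformly bounded and uniformly Lipschitz, then $B_k$ satisfies {\rm(N1)}, {\rm(N3)} and {\rm(N4)}. In particular, the following spaces are of finite neural type:

$\mathrm{(i)}$ each space in Proposition~\ref{relu};

$\mathrm{(ii)}$ the space of a fully connected architecture with at least one hidden layer, an affine output, and a definable Lipschitz activation $\sigma$ such that $\sigma(Mt)/M\to t_+$ as $M\to\infty$, with the weight $\xi(\theta)=1/\max\{1,\|f_\theta\|_\infty+\Lip f_\theta\}$.
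\end{proposition}

\begin{proof}
By the monotonicity and uniform finiteness theorems \citep[Chapter~3]{vdD}, there is $J$ such that every chord splits into at most $J$ intervals in whose interiors the derivative of $f_\theta$ along the chord exists and is monotone. The number $J$ is independent of $\theta$ and of the chord. Thus $\kappa(f_\theta)\le4J\Lip f_\theta$, and (N3) follows.

The sets $\{(x,t):af_\theta(x)>t\}$, indexed by $(a,\theta)$, form a definable family and hence have finite VC dimension \citep[Chapter~5]{vdD}. By the Sauer--Shelah lemma, they have at most $(C/\varepsilon)^C$ traces on an $\varepsilon$-grid of $X\times[-C,C]$. Two atoms with the same trace differ by at most $C\varepsilon$ everywhere. This gives (N4).

In case (ii), the networks $M^{-1}\sigma\circ\dots\circ\sigma(M(\omega\cdot x-b))$ are uniformly Lipschitz and converge to $\rho_{\omega,b}$, which gives (N2).
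\end{proof}

\begin{example}
The atoms $\rho_{\omega,b}/(1+|b|)$ generate the Barron space, which is of finite neural type. The union of the atoms in Proposition~\ref{relu} over all widths, or over all widths and depths, generates a space of neural type. So do the convex functions that are bounded by $1$ and $1$-Lipschitz, since they satisfy $\kappa\le4$. The last space consists of the differences of Lipschitz convex functions.
\end{example}

\section{Linear and Stable Interpolation in Featured RKBS}
\label{s4}

We now define the cost of linearity, recall its general upper bound, and show that it also measures stability. For $F\subseteq X$, the space $B|_F$ of restrictions carries the norm
\[
\|y\|_F:=\inf\{\|f\|:f\in B,\ f|_F=y\},
\]
which is the value of the MNI problem with inputs $F$ and labels $y$.

\begin{definition}
An \textbf{interpolation rule} on $F$ is a map $S:B|_F\to B$ such that $(Sy)|_F=y$ for all $y$. The \textbf{cost of linearity} $\lambda_B(F)\in[1,\infty]$ is the infimum of the operator norms of the linear interpolation rules on $F$.
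\end{definition}

Let $B$ be of neural type and $F=\{x_1,\dots,x_m\}$. Choose $\omega$, and number the points, so that the numbers $t_i=\omega\cdot x_i$ increase strictly. Put $g_i=(y_{i+1}-y_i)/(t_{i+1}-t_i)$ for $0<i<m$, and $g_0=g_m=0$. The function
\begin{equation}
\label{broken}
y_1+\sum_{i=1}^m(g_i-g_{i-1})\rho_{\omega,t_i}
\end{equation}
interpolates $y$ and has norm at most $C(|y_1|+\sum_i|g_i-g_{i-1}|)$. In particular, $B|_F=\R^m$. When $d=1$, this bound is at most $C(\|f\|_\infty+\kappa(f))$ for every interpolant $f$. Therefore \emph{in dimension one, $\lambda_B(F)\le C$ for all finite $F$}.

The next two propositions are known in substance. We include their short proofs.

\begin{proposition}[Kadec--Snobar bound]
\label{upper}
If $B$ is an RKBS, $|F|=m$ and $B|_F=\R^m$, then $\lambda_B(F)\le\sqrt m$.
\end{proposition}

\begin{proof}
Given $\varepsilon>0$, choose $f_1,\dots,f_n$ in the unit ball whose restrictions $a_j=f_j|_F$ satisfy
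\begin{equation}
\label{net}
\min\Big\{\|\beta\|_1:\sum_j\beta_ja_j=y\Big\}\le(1+\varepsilon)\|y\|_F\qquad(y\in\R^m).
\end{equation}
Let the probability vector $\mu$ maximize the determinant of $\Sigma=\sum_j\mu_ja_ja_j^T$. Differentiating towards the $j$-th vertex of the simplex gives $a_j^T\Sigma^{-1}a_j\le m$. Define $\Gamma y:=(\sqrt{\mu_j}\,a_j^T\Sigma^{-1}y)_{j\le n}$. Then
\begin{equation}
\label{design}
\sum_j\sqrt{\mu_j}\,(\Gamma y)_j\,a_j=y,\qquad |\Gamma y|=(y^T\Sigma^{-1}y)^{1/2}\le(1+\varepsilon)\sqrt m\,\|y\|_F .
\end{equation}
By the Cauchy--Schwarz inequality, the linear rule $y\mapsto\sum_j\sqrt{\mu_j}(\Gamma y)_jf_j$ has norm at most $(1+\varepsilon)\sqrt m$.
\end{proof}

\begin{proposition}
\label{lipschitz}
Let $B$ be of neural type, $|F|=m$, and let $O\subseteq\R^m$ be open and nonempty. If an interpolation rule satisfies $\|Sy-Sy'\|\le K\|y-y'\|_F$ for all $y,y'\in O$, then $K\ge\lambda_B(F)$.
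\end{proposition}

\begin{proof}
Let $\varphi\in C_c^\infty(O)$ be a probability density. For $v\in\R^m$ and $x\in X$, set
\[
(Tv)(x):=-\int(Sy)(x)\,\partial_v\varphi(y)\,dy=\lim_{t\to0}\int\frac{(S(y+tv)-Sy)(x)}{t}\,\varphi(y)\,dy .
\]
The first expression is linear in $v$. The second shows that $(Tv)|_F=v$ and, by (N1), that $\|Tv\|\le K\|v\|_F$.
\end{proof}

\section{Ridge Certificates for Linear Rules}
\label{s5}

A linear rule is described by its cardinal functions, which equal one at a single input and zero at the others. They are not locally polynomial of low degree, so their derivatives cannot be small. We express these derivatives through the interpolants of neurons, differentiated only in directions parallel to their kinks. In those directions Lemma~\ref{slab} gains a factor equal to the spacing of the inputs.

Let $d\ge2$ and $w(t):=(1+|t|)^{-2d}$. Powers of linear forms span the homogeneous polynomials of each degree. We fix a finite set $\mathcal V\subset S^{d-1}$ such that the polynomials $\zeta\mapsto(v\cdot\zeta)^d$, $v\in\mathcal V$, form a basis in degree $d$.

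\begin{lemma}
\label{ridge}
For each $v\in\mathcal V$ there exist an antisymmetric matrix $A_v$ of norm one and a continuous function $\gamma_v$ on $S^{d-1}\times\R$, with $|\gamma_v(\omega,t)|\le Cw(t)$, such that for all $\zeta\in\R^d$
\[
\int_{S^{d-1}}\int_\R\gamma_v(\omega,t)\,(\omega\cdot z-t)_+\,(A_v\omega\cdot\zeta)^d\,dt\,d\omega=
\begin{cases}(v\cdot\zeta)^d,&z=0,\\0,&|z|\ge1.\end{cases}
\]
\end{lemma}

\begin{proof}
Choose a unit vector $e\perp v$ and put $A_v=ve^T-ev^T$, so that $A_ve=v$. Let $U$ be smooth, compactly supported in the open unit ball, and equal to $(e\cdot z)^d/d!$ near the origin. Fourier inversion in polar coordinates gives
\[
U(z)=\int_{S^{d-1}}U_\omega(\omega\cdot z)\,d\omega,\qquad U_\omega(t):=\frac1{2(2\pi)^d}\int_\R|r|^{d-1}\widehat U(r\omega)e^{irt}\,dr\in\R .
\]
For $j\ge d$, the function $|r|^{d-1}r^j\widehat U(r\omega)$ has $d+j-2$ continuous and integrable derivatives, uniformly in $\omega$. Thus $|U_\omega^{(j)}(t)|\le C_j(1+|t|)^{-(d+j-2)}$. Set $\gamma_v(\omega,t):=U_\omega^{(d+2)}(t)$. After two integrations by parts in $t$, the integral in the statement becomes
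\[
\int_{S^{d-1}}U^{(d)}_\omega(\omega\cdot z)\,(\omega\cdot A_v^T\zeta)^d\,d\omega=(A_v^T\zeta\cdot\nabla)^dU(z).
\]
This vanishes for $|z|\ge1$ and equals $(A_v^T\zeta\cdot e)^d=(v\cdot\zeta)^d$ at the origin.
\end{proof}

The next lemma is a form of the Sobolev integral representation. All cubes are closed and parallel to the axes.

\begin{lemma}
\label{potential}
Let $Q$ be a cube of side $r$. Let $\Lambda=\sum_lc_l\delta_{z_l}$ be a finite sum, with $z_l\in Q$ and $\sum_l|c_l|\le K$, that vanishes on the polynomials of degree less than $d$. There are test functions $V_v^s$, for $v\in\mathcal V$ and $0<s\le1$, supported in the interior of $Q$, with the following properties. The constant $C$ depends only on $d$ and $K$.

$\mathrm{(i)}$ $\|\partial^\beta V_v^s\|_\infty\le C(sr)^{-|\beta|}$ and $\|\partial^\beta V_v^s\|_1\le C(sr)^{d-|\beta|}$ for $|\beta|\le d$.

$\mathrm{(ii)}$ $\int_0^1|V_v^s(z)|\,ds/s\le C$ for every $z$.

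$\mathrm{(iii)}$ For every Lipschitz function $f$ on $Q$,
\[
\Lambda f=\sum_{v\in\mathcal V}[\partial_v^df,V_v],\qquad\text{where}\quad[Df,V_v]:=\int_0^1\langle Df,V_v^s\rangle\frac{ds}s .
\]
The construction commutes with translations and depends continuously on the $c_l$ and $z_l$.
\end{lemma}

\begin{proof}
By translation and dilation we may assume $Q=[0,1]^d$. Fix a smooth probability density $\varphi$ supported in its interior. Write $(-u\cdot\zeta)^d/(d-1)!=\sum_vq_v(u)(v\cdot\zeta)^d$, where each $q_v$ is a homogeneous polynomial of degree $d$. Define
\[
V_v^s(z):=\sum_lc_l\,q_v\Big(\frac{z-z_l}s\Big)\,\varphi\Big(z_l+\frac{z-z_l}s\Big).
\]
The support lies in the interior of $Q$ by convexity, and (i) is immediate. The $l$-th term is bounded by $C|c_l|(|z-z_l|/s)^d$ and vanishes unless $s\ge|z-z_l|/\sqrt d$. This gives (ii).

For smooth $f$, the remainder at $z_l$ of the Taylor polynomial of degree $d-1$ based at $a\in Q$ is
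\[
\int_0^1s^{d-1}\sum_vq_v(a-z_l)\,\partial_v^df\big(z_l+s(a-z_l)\big)\,ds .
\]
Multiply by $c_l$, sum over $l$, and integrate against $\varphi(a)\,da$. The Taylor polynomial disappears, and the substitution $z=z_l+s(a-z_l)$ gives (iii). For a cube of any side $r$ and $|\alpha|=d$, moving $d-1$ or $d$ derivatives onto $V_v^s$ and using (i) gives
\begin{equation}
\label{twobounds}
|\langle\partial^\alpha f,V_v^s\rangle|\le C\min\{sr\Lip f,\ \|f\|_\infty\}.
\end{equation}
Hence (iii) extends to Lipschitz $f$ by extension to $\R^d$, mollification and dominated convergence.
\end{proof}

Two consequences will be used repeatedly. By \eqref{twobounds},
\begin{equation}
\label{bracket}
|[\partial^\alpha f,V_v]|\le C\min\big\{r\Lip f,\ (r\Lip f\,\|f\|_\infty)^{1/2}\big\}\qquad(|\alpha|=d).
\end{equation}
Moreover, with $\tau$ and $\nu$ as in Lemma~\ref{slab},
\begin{equation}
\label{W}
|[\partial_\tau^df,V_v]|\le\int W\,d\nu,\qquad W:=\int_0^1|\partial_\tau^{d-2}V_v^s|\,\frac{ds}s .
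\end{equation}
The function $W$ vanishes outside the interior of $Q$, and $\int W\,dz\le Cr^2$ by (i). If $d=2$, then $W\le C$ by (ii).

\begin{definition}
A \textbf{stencil} of $F$ at scale $h$, with constant $K$, is a triple $(x,Q_x,\Lambda_x)$ such that:
\begin{itemize}
\item $x\in F$, and every other point of $F$ is at distance at least $h$ from $x$;
\item $Q_x\subseteq X$ is a cube of side at most $Kh$ that contains $x$;
\item $\Lambda_x$ is a finite combination of evaluations at points of $F\cap Q_x$ that vanishes on the polynomials of degree less than $d$. Its coefficient at $x$ is $1$, and the absolute values of its coefficients sum to at most $K$.
\end{itemize}
\end{definition}

Consider finitely many stencils at scale $h\le\sqrt d$ with distinct centers $x$, and weights $\eta_x\in[0,1]$. Let $V_{x,v}$ be given by Lemma~\ref{potential}. We define the \textbf{certificates}
\begin{equation}
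\label{L}
L_{v,\omega,b}(f):=h^{-2}\sum_x\eta_x\,\gamma_v\Big(\omega,\frac{b-\omega\cdot x}h\Big)\,[\partial_\tau^df,V_{x,v}],\qquad\tau:=A_v\omega .
\end{equation}
Note that $\tau\perp\omega$ and $|\tau|\le1$. There are at most $Ch^{-d}$ centers, so \eqref{bracket} gives
\begin{equation}
\label{tail}
|L_{v,\omega,b}(f)|\le C|b|^{-2d}\Lip f\qquad(|b|\ge2\sqrt d).
\end{equation}

\begin{proposition}
\label{certificate}
Let $B$ be of neural type, $F\subseteq X$ any set, and $T$ a bounded linear interpolation rule on $F$. Let $\mathfrak p$ denote either $\kappa$ or the norm of $B$, and put $\|L\|_{\mathfrak p}:=\sup\{|L(f)|:f\in B,\ \mathfrak p(f)\le1\}$. Then
\begin{equation}
\label{trace}
\sum_x\eta_x\le M\sum_{v\in\mathcal V}\int_{S^{d-1}}\int_\R(1+|b|)\,\|L_{v,\omega,b}\|_{\mathfrak p}\,db\,d\omega
\end{equation}
with $M=C_0^2\|T\|$. If $F$ is finite, then \eqref{trace} also holds with
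\[
M=C\max\{\mathfrak p(T(\rho_{\omega,b}|_F)):\omega\in S^{d-1},\ |b|\le\sqrt d\},
\]
where $C$ depends only on $d$.
\end{proposition}

\begin{proof}
Write $Pf:=T(f|_F)$. Let $\mathcal L$ be the $L^1$ space of the measure $(1+|b|)\,db\,d\omega$. For $g\in\mathcal L$, the pointwise integral $u[g]:=\iint g\,\rho_{\omega,b}\,db\,d\omega$ belongs to $B$ and has norm at most $C_0\|g\|_{\mathcal L}$. Put
\[
M_0:=\sup\{\mathfrak p(Pu[g]):\|g\|_{\mathcal L}\le1\}\le C_0^2\|T\| .
\]
If $F$ is finite, then $P$ commutes with the integral, so $M_0\le\sup_{\omega,b}\mathfrak p(P\rho_{\omega,b})/(1+|b|)$. On $X$, the neuron $\rho_{\omega,b}$ vanishes for $b>\sqrt d$ and equals $\rho_{\omega,-\sqrt d}+|b|-\sqrt d$ for $b<-\sqrt d$. By \eqref{constant}, $M_0$ is then also bounded by the second value of $M$. It suffices to prove \eqref{trace} with $M_0$.

Expand $(A_v\omega\cdot\zeta)^d=\sum_\alpha p_{v,\alpha}(\omega)\zeta^\alpha$ and $(v\cdot\zeta)^d=\sum_\alpha a_{v,\alpha}\zeta^\alpha$, and set
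\[
g_{x,v,\alpha}(\omega,b):=h^{-2}\gamma_v\Big(\omega,\frac{b-\omega\cdot x}h\Big)p_{v,\alpha}(\omega).
\]
Substitute $b=\omega\cdot x+ht$ and compare the coefficients of $\zeta^\alpha$ in Lemma~\ref{ridge}. We find that $u[g_{x,v,\alpha}]$ equals $a_{v,\alpha}$ at $x$ and vanishes at all other points of $F$. Hence $\mathbf 1_{\{x\}}\in B|_F$, and the cardinal function $\psi_x:=T\mathbf 1_{\{x\}}$ satisfies $Pu[g_{x,v,\alpha}]=a_{v,\alpha}\psi_x$. Since $T$ interpolates, Lemma~\ref{potential} gives
\begin{equation}
\label{one}
1=\Lambda_x\psi_x=\sum_v[\partial_v^d\psi_x,V_{x,v}]=\sum_{v,\alpha}\big[\partial^\alpha Pu[g_{x,v,\alpha}],V_{x,v}\big].
\end{equation}

Now let $\phi_j$ be finitely many functionals on $B$ bounded by a multiple of $\mathfrak p$, and let $g_j\in\mathcal L$. We claim that
\begin{equation}
\label{tensor}
\Big|\sum_j\phi_j(Pu[g_j])\Big|\le M_0\iint(1+|b|)\,\Big\|\sum_jg_j(\omega,b)\phi_j\Big\|_{\mathfrak p}\,db\,d\omega .
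\end{equation}
Suppose first that $g_j=\sum_ig_{ji}\mathbf 1_{\Omega_i}$ are simple functions, with disjoint sets $\Omega_i$. Then the sum on the left is $\sum_i(\sum_jg_{ji}\phi_j)(Pu[\mathbf 1_{\Omega_i}])$, and \eqref{tensor} follows from the definition of $M_0$. Both sides are continuous in the $g_j\in\mathcal L$, so the claim holds in general.

Multiply \eqref{one} by $\eta_x$ and sum over $x$. For each $v$, apply \eqref{tensor} with $j=(x,\alpha)$, $g_j=\eta_xg_{x,v,\alpha}$ and $\phi_j=[\partial^\alpha\,\cdot\,,V_{x,v}]$. These functionals are bounded by a multiple of $\mathfrak p$, by \eqref{bracket}. Since $\sum_jg_j(\omega,b)\phi_j=L_{v,\omega,b}$, we obtain \eqref{trace}.
\end{proof}

\section{The Cost of Linearity in Spaces of Neural Type}
\label{s6}

We first apply the certificates in the plane. There, any four nearby points yield a stencil, and the functions $W$ in \eqref{W} are bounded. These two facts lead to a sharp bound for all well-separated inputs.

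\begin{theorem}[Cost of linearity]
\label{main}
For every $\delta>0$ there is $c_\delta>0$ with the following property. Let $B$ be of neural type on $[0,1]^2$, with constant $C_0$, and let $F\subseteq[0,1]^2$. Suppose that a square $Q_0\subseteq[0,1]^2$ of side $a$ contains $n\ge8$ points of $F$, each at distance at least $\delta a/\sqrt n$ from all other points of $F$. Then
\[
\lambda_B(F)\ge c_\delta C_0^{-2}\sqrt n .
\]
Moreover, if $F$ is finite, then for every linear interpolation rule $T$ on $F$ there is a neuron $\rho_{\omega,b}$, with $|b|\le\sqrt2$, such that
\[
\kappa\big(T(\rho_{\omega,b}|_F)\big)\ge c_\delta\sqrt n .
\]
\end{theorem}

\begin{proof}
In this proof, $C$ depends only on $\delta$. Let $h=\delta a/\sqrt n$. Divide $Q_0$ into $\lfloor\sqrt{n/8}\rfloor^2$ equal squares, and assign each of the $n$ points to a square that contains it. The squares have side at most $Ch$, so each receives at most $C$ points. Within each square, form as many disjoint groups of four points as possible. At most $3n/8$ points are left over, so there are at least $n/8$ groups.

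The evaluations at four points of the plane are linearly dependent on the affine functions. Divide such a relation by a coefficient of largest modulus, and call the corresponding point $x$. This gives a stencil at scale $h$ with constant $C$. We use all these stencils, with $\eta_x=1$.

For $z\in Q_x$ we have $w((b-\omega\cdot x)/h)\le Cw((b-\omega\cdot z)/h)$, and each $z$ lies in at most $C$ of the squares $Q_x$, counted with multiplicity. Let $I_\omega:=\{\omega\cdot z:z\in Q_0\}$, an interval of length at most $2a$. By \eqref{W} and Lemma~\ref{slab},
\[
|L_{v,\omega,b}(f)|\le Ch^{-2}\int_{Q_0}w\Big(\frac{b-\omega\cdot z}h\Big)d\nu(z)\le Ch^{-2}\kappa(f)\int_{I_\omega}w\Big(\frac{b-t}h\Big)dt .
\]
Since $h\le\sqrt2$, and $|t|\le\sqrt2$ on $I_\omega$, we have $\int_\R(1+|b|)\,w((b-t)/h)\,db\le Ch$. Therefore
\[
\int_\R(1+|b|)\,\|L_{v,\omega,b}\|_\kappa\,db\le Ch^{-2}\cdot a\cdot h\le C\sqrt n .
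\]
Proposition~\ref{certificate} with $\mathfrak p=\kappa$ gives $n/8\le CM\sqrt n$. The two values of $M$ yield the two assertions.
\end{proof}

\paragraph{Interpretation and implications.}
The constant in the second assertion does not depend on the space. A neuron has $\kappa\le2$, yet every linear rule turns the samples of some neuron into a function whose slope along some line has variation of order at least $\sqrt n$. By (N3), any network that represents this function has large norm.

\begin{corollary}
\label{worst}
If $d\ge2$ and $B$ is of neural type, then for every $m\ge1$
\[
c\,C_0^{-2}\sqrt m\le\sup_{|F|=m}\lambda_B(F)\le\sqrt m ,
\]
where $c>0$ is absolute. For the networks of Proposition~\ref{relu}, the bounds are independent of the depth and the widths.
\end{corollary}

\begin{proof}
The upper bound is Proposition~\ref{upper}. For the lower bound we may assume $m\ge8$. If $d=2$, apply Theorem~\ref{main} to $m$ points of a regular $\lceil\sqrt m\,\rceil\times\lceil\sqrt m\,\rceil$ grid. If $d>2$, let $B'$ be the space of restrictions of $B$ to the face $[0,1]^2\times\{0\}$. It is of neural type with the same constant; (N1) holds because the unit ball of $B$ is pointwise compact. For $F$ contained in the face, restricting the output of a rule gives $\lambda_B(F)\ge\lambda_{B'}(F)$.
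\end{proof}

\begin{corollary}
\label{planar}
Let $B$ be of neural type on $[0,1]^2$, and let $F$ consist of $m$ independent points with a common density bounded by $D$. Then $\lambda_B(F)\ge c\sqrt m$ with probability at least $1-e^{-cm}$, where $c>0$ depends only on $C_0$ and $D$.
\end{corollary}

\begin{proof}
We may assume $m\ge16$. Let $h=(4\pi Dm)^{-1/2}$, and call a point isolated if all the others are at distance at least $h$ from it. The expected number of isolated points is at least $3m/4$. Moving one point changes their number by at most an absolute constant, since a disc of radius $h$ contains boundedly many of them. By the bounded differences inequality, at least $m/2$ points are isolated with the stated probability. Now apply Theorem~\ref{main} with $\delta=(8\pi D)^{-1/2}$.
\end{proof}

\begin{corollary}[Failure of linear extension]
\label{whitney}
For $d\ge2$ there is a compact set $F\subset X$, consisting of a convergent sequence and its limit, such that no space $B$ of neural type has a bounded linear extension operator $B|_F\to B$.
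\end{corollary}

\begin{proof}
As in Corollary~\ref{worst}, it suffices to treat $d=2$. For $j\ge3$, let $F_j$ be the regular $j\times j$ grid in the square $[2^{-j},\frac54\,2^{-j}]^2$, and let $F=\{0\}\cup\bigcup_jF_j$. Theorem~\ref{main} applies to the $j$-th square with $n=j^2$ and $\delta=1$. Hence $\lambda_B(F)\ge cj$ for every $j$.
\end{proof}

\begin{remark}
Exact interpolation is not essential. Let $F$ consist of the $n$ points in Theorem~\ref{main}, let $T:\R^n\to B$ be any linear map, and let $H$ be the matrix of $y\mapsto(Ty)|_F$. Interpolation was used only in the first equality of \eqref{one}. If there are $N\ge n/8$ stencils, the Cauchy--Schwarz inequality gives $\sum_x\Lambda_x\psi_x\ge N-2\sqrt N\,\|H-I\|_{\mathrm{HS}}$. The second assertion of the theorem therefore holds, with $c_\delta/2$, whenever $\|H-I\|_{\mathrm{HS}}^2\le n/128$. This covers every linear regularization method whose expected mean squared training error on standard Gaussian labels is at most $1/128$.
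\end{remark}

\section{Separated and Random Inputs in Higher Dimensions}
\label{s7}

For $d\ge3$, the inputs used in Corollary~\ref{worst} lie in a plane. We now consider inputs that fill the cube. First we show that every well-separated set incurs a polynomial loss, with an exponent that we do not claim to be sharp.

\begin{proposition}
Let $d\ge3$ and let $B$ be of neural type. If $F$ consists of $m$ points at mutual distances at least $h=\delta m^{-1/d}$, then $\lambda_B(F)\ge c\,m^{1/(d(d-1))}$, where $c>0$ depends only on $d$, $\delta$ and $C_0$.
\end{proposition}

\begin{proof}
We may assume that $m$ is large. Let $q$ be the dimension of the space of polynomials of degree less than $d$. Divide $X$ into $\lfloor(m/(2q))^{1/d}\rfloor^d$ equal cubes and form groups of $q+1$ points within them. As in Theorem~\ref{main}, this gives at least $cm$ stencils with bounded overlap, and we take $\eta_x=1$. Let $\kappa(f)\le1$. By \eqref{twobounds} and Lemma~\ref{potential}(i), with $u=sr$,
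\[
|[\partial_\tau^df,V_{x,v}]|\le C\int_0^\infty\min\{u,\ u^{2-d}\nu(Q_x)\}\frac{du}u\le C\nu(Q_x)^{1/(d-1)} .
\]
Put $w_x=w((b-\omega\cdot x)/h)$. Separation gives $\sum_xw_x\le Ch^{1-d}$, and Lemma~\ref{slab} gives $\sum_xw_x\nu(Q_x)\le Ch$. By H\"older's inequality,
\[
\|L_{v,\omega,b}\|_\kappa\le Ch^{-2}(h^{1-d})^{\frac{d-2}{d-1}}h^{\frac1{d-1}}\le Cm\,h^{\frac1{d-1}} .
\]
Together with \eqref{tail}, Proposition~\ref{certificate} gives $\lambda_B(F)\ge ch^{-1/(d-1)}$.
\end{proof}

For random inputs the terms of \eqref{L} cancel. When the architecture is fixed, this cancellation holds for all atoms simultaneously, and it restores the exponent $1/2$.

\begin{theorem}[Random inputs]
\label{random}
Let $d\ge3$, let $B$ be of finite neural type, and let $F$ consist of $m$ independent uniform points of $X$. For $m\ge m_0$, with probability at least $1-m^{-2}$,
\[
c\sqrt{m/\log m}\le\lambda_B(F)\le\sqrt m .
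\]
On the same event, every linear interpolation rule $T$ satisfies $\|T(\rho_{\omega,b}|_F)\|\ge c\sqrt{m/\log m}$ for some neuron with $|b|\le\sqrt d$. The constants $c$ and $m_0$ depend only on $d$ and $C_0$.
\end{theorem}

\begin{proof}
We first let $F$ be a Poisson process of intensity $m$ on $X$, and put $h=m^{-1/d}$. We use the Mecke formula \citep[Theorem~4.1]{LP}: for nonnegative or integrable $G$,
\[
\E\sum_{x\in F}G(x,F\setminus\{x\})=m\int_X\E\,G(x,F)\,dx .
\]

\emph{Step 1: stencils.} Let $q$ be as in the previous proof. Choose $q$ points in $\{1<|z|<2\}$ that are unisolvent for the polynomials of degree less than $d$. Choose disjoint closed balls $O_1,\dots,O_q$ around them, within this annulus, so small that all choices of one point from each ball remain unisolvent. The corresponding Lagrange polynomials are uniformly bounded at the origin.

Call $x\in F$ \emph{good} if no other point of $F$ is at distance less than $h$ from $x$, and each ball $x+hO_l$ contains exactly one point of $F$. For good $x$, let $\Lambda_xf$ be the error at $x$ of polynomial interpolation at these $q$ points, and let $Q_x=x+[-2h,2h]^d$. Fix a nonzero $\eta\in C_c^\infty((0,1)^d)$ with $0\le\eta\le1$. For large $m$, the good points in the support of $\eta$ give stencils, to which we assign the weights $\eta_x=\eta(x)$. The construction commutes with translations and depends only on the points within distance $2h$ of $x$.

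Partition $\R^d$ into half-open cubes $R$ of side $h$. Each contains at most $C$ good points. The cubes split into $6^d$ classes within which their $2h$-neighborhoods are disjoint. In any sum over good points that we consider, the contributions of the cubes of one class are therefore independent. By the Mecke formula, $\E\sum_x\eta_x$ is a positive constant times $m$. Hoeffding's inequality in each class gives
\begin{equation}
\label{many}
\sum_x\eta_x\ge cm\quad\text{with probability at least }1-Ce^{-cm}.
\end{equation}

\emph{Step 2: the variance.} Fix $v,\omega,b$ and an atom $f$. Write $L=L_{v,\omega,b}$ and $g(x)=h^{-2}\gamma_v(\omega,(b-\omega\cdot x)/h)$. Then $L(f)=\sum_RZ_R$, where $Z_R$ is the contribution of the centers in $R$. By \eqref{bracket}, $|Z_R|\le C/h$.

Apply \eqref{W} to each term, and then the Mecke formula. By translation invariance, there is a function $\overline W\ge0$, supported in $[-2h,2h]^d$ and of integral at most $Ch^2$, such that
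\[
\sum_R\E|Z_R|\le m\int\eta(x)|g(x)|\int\overline W(z-x)\,d\nu(z)\,dx\le Cm\int w\Big(\frac{b-\omega\cdot z}h\Big)d\nu(z)\le Cmh .
\]
The last inequality is Lemma~\ref{slab}. Consequently, $\sum_R\E Z_R^2\le Cm$.

\emph{Step 3: the mean.} In the same way, there are test functions $\overline V^s$, supported in $[-2h,2h]^d$, with $\|\overline V^s\|_1\le C(sh)^d$, such that
\[
\E L(f)=m\int_0^1\!\int\eta(x)g(x)\,\partial_\tau^dG_s(x)\,dx\,\frac{ds}s,\qquad G_s(x):=\int f(x+u)\overline V^s(u)\,du .
\]
The changes in the order of integration are justified by \eqref{twobounds}. The function $g$ is constant in the direction $\tau$, because $\tau\perp\omega$. Integrating by parts $d$ times in that direction therefore puts all the derivatives on $\eta$. Since $|G_s|\le C(sh)^d$ and $\int_X|g|\le C/h$, we obtain
\[
|\E L(f)|\le Cmh^d/h=Cm^{1/d}\le C\sqrt m .
\]

\emph{Step 4: all atoms at once.} Bernstein's inequality in each class gives
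\[
\mathbb P\big(|L(f)-\E L(f)|>t\big)\le C\exp\Big(-\frac{ct^2}{m+t/h}\Big).
\]
By (N4), the atoms have an $m^{-4}$-net of at most $m^C$ atoms. Take $t=C_1\sqrt{m\log m}$ with $C_1$ large. Since $d\ge3$, we have $t/h\le m$ for large $m$. Hence, with probability at least $1-m^{-5}$, we have $|L(f)|\le2t$ on the net. By the second bound in \eqref{bracket}, replacing an atom by its nearest element of the net changes $L(f)$ by at most $Cmh^{-2}m^{-2}\le C$.

The atoms are uniformly Lipschitz, so the unit ball of $B$ is the uniform closure of their absolutely convex hull. Again by \eqref{bracket}, the norm $\|L\|$ of $L$ on $B$ is the supremum of $|L(f)|$ over a countable dense set of atoms. In particular it is measurable, and $\mathbb P(\|L\|>3t)\le m^{-5}$. Since always $\|L\|\le Cm^2$, it follows that
\[
\E\big(\|L_{v,\omega,b}\|-3t\big)_+\le Cm^{-3}\qquad\text{for all }v,\omega,b .
\]

\emph{Step 5: conclusion.} Integrate this estimate over $\omega\in S^{d-1}$ and $|b|\le2\sqrt d$, apply Markov's inequality, and use \eqref{tail} for the remaining $b$. With probability at least $1-Cm^{-3}$,
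\[
\sum_v\iint(1+|b|)\,\|L_{v,\omega,b}\|\,db\,d\omega\le C\sqrt{m\log m}.
\]
If this and \eqref{many} hold, then Proposition~\ref{certificate} gives $M\ge c\sqrt{m/\log m}$ for both values of $M$ and for every linear rule. Finally, condition on $|F|=m$, an event of probability at least $c/\sqrt m$. The points become independent and uniform, and the probability of failure is at most $Cm^{-5/2}\le m^{-2}$. The upper bound is Proposition~\ref{upper}.
\end{proof}

\section{A Well-Posed Training Scheme for Fixed Architectures}
\label{s8}

By Proposition~\ref{lipschitz}, the preceding bounds limit the stability of every rule. The linear rule of Proposition~\ref{upper} has the best order of stability in the worst case, but it may be far from minimal. We now show that a nonlinear rule can be nearly minimal and nearly as stable.

\begin{theorem}[Stable representer theorem]
\label{scheme}
Let $B=B_k$ be of finite neural type and let $\varepsilon,\Delta\in(0,1]$. Let $F$ consist of $m\ge2$ points at mutual distances at least $\Delta$. There are parameters $\theta_1,\dots,\theta_n$, independent of the labels, with $n\le(Cm/(\varepsilon\Delta))^C$, and an interpolation rule
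\[
S:\R^m\to\operatorname{Lin}\{k(\cdot,\theta_1),\dots,k(\cdot,\theta_n)\},
\]
given by the unique solution of a strictly convex program, such that for all $y,y'\in\R^m$
\[
\|Sy\|\le(1+7\varepsilon)\|y\|_F,\qquad\|Sy-Sy'\|\le8\,\varepsilon^{-3/2}\sqrt{m\log n}\;\|y-y'\|_F .
\]
The constant $C$ depends only on $d$ and $C_0$.
\end{theorem}

\begin{proof}
A union bound over the pairs of inputs provides $\omega\in S^{d-1}$ with $|\omega\cdot(x_i-x_j)|\ge c\Delta/m^2$ for $i\ne j$. Then \eqref{broken} gives $\|y\|_F\le Cm^3\Delta^{-1}\|y\|_\infty$. By (N4), we can choose $n\ge3$ atoms $f_j=k(\cdot,\theta_j)$, with $n$ as stated, such that the restriction of every atom is within $\varepsilon/2$ of some $a_j=f_j|_F$ in the norm $\|\cdot\|_F$. Let $\mathcal K$ be the unit ball of this norm and $\mathcal K_0$ the absolutely convex hull of the $a_j$. Then $\mathcal K\subseteq\mathcal K_0+\frac\varepsilon2\mathcal K$. Comparing support functions gives $(1-\frac\varepsilon2)\mathcal K\subseteq\mathcal K_0$, so \eqref{net} holds. Take $\mu$ and $\Gamma$ as in \eqref{design}.

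Let $p=1+\varepsilon/\log n\le2$. For $z=(\beta,\alpha)\in\R^n\times\R^n$, define
\[
\Psi(z):=\|\beta\|_p^2+\varepsilon^{-2}|\alpha|^2,\qquad f_z:=\sum_j(\beta_j+\sqrt{\mu_j}\,\alpha_j)f_j .
\]
Let $z(y)$ be the unique minimizer of $\Psi$ subject to $f_z|_F=y$, and set $Sy:=f_{z(y)}$. Since $n^{1-1/p}\le e^\varepsilon$,
\begin{equation}
\label{normpsi}
\|f_z\|\le\|\beta\|_1+|\alpha|\le(e^\varepsilon+\varepsilon)\Psi(z)^{1/2}\le(1+3\varepsilon)\Psi(z)^{1/2}.
\end{equation}
By \eqref{net}, $\Psi(z(y))^{1/2}\le(1+\varepsilon)\|y\|_F$. This proves the first inequality.

For the second, write the two label vectors as $y\pm v$. Put $z_0=z(y)$, $z_\pm=z(y\pm v)$ and $e=(z_+-z_-)/2$. For $1<p\le2$, the inequality
\[
\|\beta+\beta'\|_p^2+\|\beta-\beta'\|_p^2\ge2\|\beta\|_p^2+2(p-1)\|\beta'\|_p^2
\]
holds for all $\beta,\beta'$ \citep{BCL}. The midpoint of $z_+$ and $z_-$ is feasible for $y$, so
\[
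\Psi(z_+)+\Psi(z_-)\ge2\Psi(z_0)+2(p-1)\Psi(e).
\]
On the other hand, $z_0\pm(0,\Gamma v)$ is feasible for $y\pm v$. The parallelogram law gives
\[
\Psi(z_+)+\Psi(z_-)\le2\Psi(z_0)+2\varepsilon^{-2}|\Gamma v|^2 .
\]
Together with \eqref{design}, these imply $\Psi(e)^{1/2}\le2\varepsilon^{-3/2}\sqrt{m\log n}\,\|v\|_F$. By \eqref{normpsi}, $\|S(y+v)-S(y-v)\|=2\|f_e\|\le8\Psi(e)^{1/2}$, as required.
\end{proof}

\begin{corollary}
Let $d\ge2$, let $B$ be of finite neural type, and fix $\varepsilon\in(0,1]$. For $m$ independent uniform inputs, let $K_m$ be the infimum of the Lipschitz constants of the interpolation rules that satisfy $\|Sy\|\le(1+\varepsilon)\|y\|_F$ for all $y$. With probability tending to one,
\[
c\sqrt{m/\log m}\le K_m\le C_\varepsilon\sqrt{m\log m}.
\]
For $d=2$ the lower bound improves to $c\sqrt m$.
\end{corollary}

\begin{proof}
The lower bounds follow from Proposition~\ref{lipschitz}, Corollary~\ref{planar} and Theorem~\ref{random}. With probability at least $1-Cm^{-2}$, the inputs are at mutual distances at least $m^{-2}$. Now apply Theorem~\ref{scheme} with $\varepsilon/7$.
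\end{proof}

\section{Illustrative Example: One Neuron on a Grid}
\label{s9}

The phenomenon in Theorem~\ref{main} can be computed by hand for a familiar rule. Let $d=2$ and let $B_k$ be as in Proposition~\ref{relu}, with an architecture large enough to represent the nodal hat functions of a regular triangulation. Let $F$ be the grid of spacing $1/N$, so that $m=(N+1)^2$. Let $T$ be piecewise affine interpolation on the triangulation whose diagonals are parallel to $(1,-1)$.

Take the labels $y$ of the neuron $(x_1-x_2)_+/\sqrt2$. This neuron is $\sqrt2$ times an atom, so $\|y\|_F\le\sqrt2$. It vanishes on the line $x_1=x_2$. On that line, $Ty$ vanishes at the grid points but equals $1/(2\sqrt2N)$ at the centers of the cells. Its slope therefore alternates between $1/2$ and $-1/2$ on $2N$ consecutive intervals. Hence $\kappa(Ty)\ge2N$, and
\[
\frac{\|Ty\|}{\|y\|_F}\ge\frac N{\sqrt2}=\frac{\sqrt m-1}{\sqrt2}.
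\]
Reversing the diagonals repairs this neuron and spoils its mirror image. Theorem~\ref{main} shows that no triangulation, spline or kernel can serve all neurons with a loss of smaller order.

\section{Learning-Theoretic Insights and Implications}
\label{s10}

First, the centers in a neural representer theorem must depend on the labels. If $m$ centers with an invertible kernel matrix are chosen from the inputs alone, the resulting interpolant is linear in the labels. This is the case for the interpolant on which the scheme of \citet[Section~7]{HHV} is built. Under their conditions it is optimal for admissible sign vectors. On the inputs considered here, however, it exceeds the minimal norm by an unbounded factor for the labels of a single neuron. The same holds for interpolation with any kernel, including a neural tangent kernel, that is selected without the labels.

Second, the univariate theory does not predict the multivariate one. For $d=1$, a single linear rule is nearly minimal in every space of neural type. For $d=2$, the loss already has the largest order permitted in a Banach space. The reason is that a kink now extends in a direction along which a linear rule must produce oscillation.

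Third, nonlinearity can repair the norm of the interpolant, but it cannot improve stability. For a fixed architecture, a convex program reduces the loss in norm from order $\sqrt m$ to $1+\varepsilon$. Yet no rule, on any open set of labels, has a Lipschitz constant below $\lambda_B(F)$.

\section{Conclusions}
\label{s11}

We have determined the worst-case cost of linear interpolation in the reproducing kernel Banach spaces of neural type. It is bounded in one variable, and of exact order $\sqrt m$ in two or more. For fixed architectures, random inputs attain this order up to a logarithm. The same exponent governs the stability of training with nearly minimal norm.

Several questions remain open. The logarithmic factors in Theorems~\ref{random} and~\ref{scheme} may be removable for some architectures. For networks of unbounded width, we do not know the exponent at random inputs when $d\ge3$. Our assumptions require Lipschitz atoms, and so exclude sigmoidal networks normalized only in the uniform norm. Finally, Corollary~\ref{whitney} raises the problem of characterizing the compact sets from which the Barron space does have a bounded linear extension operator.

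\end{document}
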